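# Exact Recovery of Structured Signals from Non-Injective Observations with Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex estimators for the Gaussian single-index model $y_i=f(\langle a_i,x_0\rangle)$ are usually analyzed by regarding the link $f$ as noise, which gives errors of order $m^{-1/2}$. We ask for which links a convex loss can return $x_0$ *exactly*. With linearly many observations, this is possible if and only if the conditional law of $\langle a_i,x_0\rangle$ given $y_i$ has an atom with positive probability and its mean does not vanish identically. Injectivity is not needed: sines, modulo maps, and all non-even polynomials qualify. For every such link and every closed convex signal set, we locate the sharp phase transition. It occurs at the squared mean width of the descent cone, intersected with a convex body of revolution determined by $f$. Above the threshold, a separable Lipschitz loss succeeds. Below it, every quasi-convex function of $Ax$ fails, whether separable or not.

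## 1. Introduction

### 1.1 Motivation

Let $x_0$ belong to a convex set $K\subset\mathbb R^n$, and suppose that we observe $y_i=f(\langle a_i,x_0\rangle)$ for $i=1,\dots,m$. Extending the work of Plan and Vershynin [20] on the Lasso, Genzel [15] studied the estimator

$$\min_{x\in K}\ \bar{\mathcal L}(x):=\frac1m\sum_{i=1}^m\mathcal L(\langle a_i,x\rangle,y_i)\tag{$P_{\mathcal L,K}$}$$

for differentiable convex losses $\mathcal L$. Under restricted strong convexity, it approximates a multiple $\mu x_0$ with an error whose leading term is $\sigma\sqrt{d/m}$. Here $d$ is an effective dimension, and $\sigma^2=\mathbb E[\mathcal L'(\mu g,f(g))^2]$ for a standard Gaussian $g$.

This theory gives exact recovery only if $\sigma=0$. For $f=\sin$, each observation has preimages arbitrarily far out in both directions, so $\sigma=0$ and $\mu\neq0$ force the loss to be constant. It may therefore seem that convexity cannot cope with such ambiguous observations. We address the following question:

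> *For which links does some convex loss recover $x_0$ exactly, and how many observations does the best loss need?*

### 1.2 Observation Model and Estimators

We work with the isotropic version of the model in [15].

**(M)** The rows $a_1,\dots,a_m$ of $A\in\mathbb R^{m\times n}$ are independent standard Gaussian vectors, and $\mathbf y$ has entries $y_i=f(\langle a_i,x_0\rangle)$. The measurable link $f\colon\mathbb R\to\mathbb R$ may be random, in which case each observation uses an independent copy. The set $K$ is closed and convex, $x_0\in K$, and $\|x_0\|_2=1$.

We write $(g,y)$ for a generic pair with $g\sim\mathcal N(0,1)$ and $y=f(g)$. The law of this pair may be used to design the loss.

The *mean width* of $V\subset\mathbb R^n$ is $w(V):=\mathbb E\sup_{v\in V}\langle\mathbf b,v\rangle$, where $\mathbf b\sim\mathcal N(0,I_n)$. The *descent cone* and its *effective dimension* are

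$$\mathcal C:=\{\lambda(x-x_0):x\in K,\ \lambda\ge0\},\qquad d:=w(\mathcal C\cap B_2^n)^2.$$

Our guarantees use *Lipschitz losses*. These are Borel functions $\mathcal L(u,y)$ that are convex and Lipschitz in $u$, with a constant independent of $y$. Our lower bounds apply to a much larger class. A *fit functional* is a Borel map $F\colon\mathbb R^m\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ such that all sublevel sets of $F(\cdot,\mathbf y)$ are closed and convex. It defines the program

$$\min_{x\in K}F(Ax,\mathbf y).\tag{$P_{F,K}$}$$

This class includes hard constraints, non-separable losses, and losses tuned to the whole vector $\mathbf y$.

Throughout, *with high probability* means with probability at least $1-Ce^{-cm}$. The constants $C,c>0$ may depend on $f$ and on auxiliary choices such as a tolerance, but never on $n$, $m$, $K$, $x_0$, or $F$.

### 1.3 A First Look at Exact Recovery

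We call $f$ *resolvable* if it has the following two properties.

**(R1)** There is a Borel function $\phi$ with $\mathbb P[g=\phi(y)]>0$.

**(R2)** $\rho:=\big(\mathbb E[\mathbb E[g\mid y]^2]\big)^{1/2}>0$.

For a deterministic link, (R1) holds as soon as $f$ is injective on some interval. Condition (R2) provides a bounded Borel function $T$ with $\mathbb E[gT(y)]\neq0$. With $\operatorname{sign}(0)=0$, define

$$\mathcal L_0(u,y):=|u-\phi(y)|-\lambda_0T(y)u,\qquad\lambda_0:=\frac{\mathbb E[g\operatorname{sign}(g-\phi(y))]}{\mathbb E[gT(y)]}.\tag{1.1}$$

The first term commits to one preimage of $y$, which may be wrong for most observations. The wrong guesses contribute an expected gradient parallel to $x_0$, and the linear term cancels it. The correct guesses produce a kink at $x_0$.

**Theorem 1.1.** *Assume (M).*

1. *If $f$ is resolvable and $m\ge Cd$, then with high probability $x_0$ is the unique minimizer of $(P_{\mathcal L_0,K})$.*
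2. *If $f$ is not resolvable, then for every $\Lambda>0$ there is $r>0$ with the following property. Let $K=\mathbb R^n$ and $m\le\Lambda n$, and let $F$ be any fit functional. With high probability, $(P_{F,K})$ either has no minimizer or has one at distance at least $r$ from $x_0$.*

Rescaling the target to $\mu x_0$ does not help in the second part, since $\mu\ne0$ can be absorbed into $F$. Section 2 replaces the condition $m\ge Cd$ by a sharp threshold.

### 1.4 Contributions and Related Work

Our main contribution is the exact-recovery threshold of the *best* convex loss, for an arbitrary resolvable link and an arbitrary closed convex signal set. For $f(u)=u$, it reduces to the known transition at $m\approx d$ [1, 7]. Like Stojnic [22] and Thrampoulidis, Oymak, and Hassibi [25], we use Gordon's inequality on both sides of the transition. The additional ingredient is a distance inequality, Lemma 5.5, which reduces all fit functionals to a single scalar problem.

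The closest recovery method is the anchored regression of Bahmani and Romberg [3], which generalizes PhaseMax (see also [16]). It solves equations with *convex* links, given an anchor vector that can often be computed from the data. Bahmani [2] treats differences of convex functions, assuming an oracle for an averaged gradient at $x_0$. These guarantees hold up to constants. For $f=|\cdot|$, the sharp threshold of PhaseMax was found in [12]. The linear term in (1.1) can be read as an anchor, and goes back to the linear objective of [19].

Shah and Hegde [21] treat wrong branches as gross errors in a method for modulo observations with two periods. Other approaches to non-monotone links use lifting [26], local convexity [11], or special structure such as affine phase retrieval [18].

For linear models with gross errors, exact recovery with a *fixed* loss is studied in [14], and sharp thresholds are given by Bellec and Koriyama [5]. Compton and Schramm [9] prove an order-wise barrier for all separable convex losses in a particular model of this kind. Optimal convex losses have been investigated for noisy linear regression [4, 13] and for binary models [23], where the error is positive. Celentano and Montanari [6] give lower bounds for large classes of convex *penalties*. Finally, (R2) says that $f$ has generative exponent one in the sense of [10].

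To our knowledge, neither the classification in Theorem 1.1 nor the general threshold of Section 2 has appeared before.

### 1.5 Outline and Notation

Section 2 states the phase transition, and Section 3 evaluates it in examples. Section 4 discusses limitations. The main proofs are collected in Section 5.

We write $\partial\mathcal L(u,y)$ for the subdifferential in $u$, and $h$ for a standard Gaussian independent of $(g,y)$. We put $\mathbf g:=Ax_0$ and let $\mathbf h\sim\mathcal N(0,I_m)$ be independent of everything else. The orthogonal projection onto $\{x_0\}^\perp$ is $\Pi$, and

$$p(v):=\langle v,x_0\rangle,\qquad q(v):=\|\Pi v\|_2.$$

## 2. Main Results

### 2.1 A Mean Width Adapted to the Link

Let $\mathcal M$ be the set of random variables $z=z(g,y,h)$ such that $z\in\partial\mathcal L(g,y)$ almost surely for some Lipschitz loss $\mathcal L$. This is a convex cone. Its elements can depend on $h$ only when $g$ sits at a kink of the loss.

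**Definition 2.1.** Put

$$Z:=\{(\mathbb E[zg],\mathbb E[zh]):z\in\mathcal M,\ \mathbb E[z^2]\le1\},\qquad\gamma(p,q):=\sup_{(\alpha,\beta)\in Z}(\alpha p+\beta q).$$

For $v\in\mathbb R^n$, write $\gamma(v):=\gamma(p(v),q(v))$. The *link body* and the *adapted effective dimension* are

$$B_f:=\{v\in\mathbb R^n:\gamma(v)\le1\},\qquad d_f:=w(\mathcal C\cap B_f)^2.$$

We also set $\kappa:=\inf_{p\in\mathbb R}\gamma(p,1)^2$.

The set $Z$ is a convex subset of the unit disc. It contains the origin and is symmetric under $\beta\mapsto-\beta$. Hence $\gamma(p,q)$ is non-negative, convex, positively homogeneous, $1$-Lipschitz, and non-decreasing in $q\ge0$. It follows that $\gamma(v)$ is convex and that $B_f\supset B_2^n$.

**Lemma 2.2.**

1. *One has $\gamma(-1,0)=\rho$.*
2. *If $f$ is resolvable, there is $c_0>0$ with $\gamma(p,q)\ge c_0\sqrt{p^2+q^2}$. In particular, $\kappa\ge c_0^2$ and $d\le d_f\le d/c_0^2$.*
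3. *If $f$ is not resolvable, then $\kappa=0$.*

### 2.2 A Recovery Guarantee Above the Threshold

**Theorem 2.3.** *Let $f$ be resolvable and $\varepsilon\in(0,1)$. There are Lipschitz losses $\mathcal L_1,\dots,\mathcal L_N$ and a constant $c_1>0$, depending only on $f$ and $\varepsilon$, with the following property. If (M) holds and*

$$m\ge(1+\varepsilon)\,d_f,$$

*then there is a non-random index $j$ such that, with high probability,*

$$\bar{\mathcal L}_j(x)-\bar{\mathcal L}_j(x_0)\ge c_1\|x-x_0\|_2\quad\text{for all }x\in K.\tag{2.1}$$

*In particular, $x_0$ is the unique minimizer of $(P_{\mathcal L_j,K})$.*

The linear growth in (2.1) takes over the role of restricted strong convexity in [15].

**Remark 2.4.** (1) *The index can be chosen from data.* Solve all $N$ programs, and keep the solution with the smallest $\mathcal L_0$-loss on $k$ fresh observations. Normalize $\mathcal L_0$ to be $1$-Lipschitz. By (5.1) below, the excess loss of a fixed $x$ on one fresh observation has mean at least $c_0\|x-x_0\|_2$. Its modulus is at most $|\langle a,x-x_0\rangle|$. By the sub-Gaussian Hoeffding inequality, a wrong candidate is preferred to $x_0$ with probability at most $Ne^{-ck}$.

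(2) *Adversarial noise.* Since $m\ge d$, Chevet's inequality and Gaussian concentration give $\|Av\|_2\le3\sqrt m\|v\|_2$ on $\mathcal C$ with high probability. If the loss is $L$-Lipschitz, changing $k$ observations alters the left side of (2.1) by at most $6L\sqrt{k/m}\,\|x-x_0\|_2$. Recovery therefore stays exact when a small constant fraction of $\mathbf y$ is corrupted arbitrarily. ◊

### 2.3 Optimality Among All Fit Functionals

**Theorem 2.5.** *Let $f$ be resolvable and $\varepsilon\in(0,1)$. Assume (M) and*

$$m\le(1-\varepsilon)\,d_f.$$

*Then, for every fit functional $F$, with high probability there is $x\in K\setminus\{x_0\}$ such that $F(Ax,\mathbf y)\le F(Ax_0,\mathbf y)$.*

The theorem also covers programs penalized by a fixed convex regularizer $\mathcal R$, simultaneously for all penalty weights: take $K=\{\mathcal R\le\mathcal R(x_0)\}$. Together with Theorem 2.3, it gives the following conclusion.

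> *Exact recovery by a convex loss becomes possible at $m\approx d_f$, and coupling the observations in a non-separable loss does not lower this threshold.*

Without constraints, even consistent recovery fails below the threshold.

**Theorem 2.6.** *Let $f$ be any link, and let $\Lambda>0$ satisfy $\Lambda\kappa<1$. There is $r>0$ with the following property. Assume (M) with $K=\mathbb R^n$ and $m\le\Lambda n$, and let $F$ be a fit functional. With high probability, $(P_{F,K})$ either has no minimizer or has one at distance at least $r$ from $x_0$.*

## 3. Consequences and Examples

### 3.1 Examples of Signal Sets

In this subsection, $f$ is resolvable.

**Corollary 3.1 (Cones).** *If $\pm x_0\in\mathcal C$, for instance if $K$ is a cone, then $|\sqrt{d_f}-\sqrt{d/\kappa}|\le1/c_0$.*

*Proof.* We have $\mathcal C=\mathbb Rx_0\oplus\Pi\mathcal C$, so $\Pi(\mathcal C\cap B_f)=\kappa^{-1/2}\,\Pi(\mathcal C\cap B_2^n)$. Applying $\Pi$ to a subset of $c_0^{-1}B_2^n$ decreases its mean width by an amount between $0$ and $1/c_0$. ∎

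For subspaces, non-negative vectors, or positive semidefinite matrices, one non-linear observation is thus worth $\kappa$ linear ones. Sparse vectors behave differently.

**Corollary 3.2 (Sparse vectors).** *Let $x_0$ have exactly $s$ non-zero entries, and let $K=\|x_0\|_1B_1^n$. Put $\vartheta:=\|x_0\|_1/\sqrt s$ and*

$$R:=\max\{-\vartheta p+\sqrt{1-\vartheta^2}\,q:\gamma(p,q)\le1\}.$$

*Then $d_f=(2+o(1))R^2s\log(n/s)$ as $n/s\to\infty$. If the non-zero entries have equal modulus, then $R=1/\rho$.*

*Proof.* Let $J$ be the support of $x_0$ and $e:=\operatorname{sign}(x_0)$. Then

$$\mathcal C=\{v:\|v_{J^c}\|_1\le-\langle e,v\rangle\},\qquad\max_{v\in B_f}\langle-e,v\rangle=R\sqrt s,\qquad1\le R\le1/c_0.$$

Put $\lambda:=\sqrt{2\log(n/s)}$. For $v\in\mathcal C\cap B_f$,

$$\langle\mathbf b,v\rangle\le\lambda R\sqrt s+c_0^{-1}\big(\|\mathbf b_J\|_2+\|(|\mathbf b|-\lambda)_+\|_2\big).$$

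Since $\mathbb E(|g|-\lambda)_+^2\le e^{-\lambda^2/2}=s/n$, we get $\sqrt{d_f}\le(\lambda R+2/c_0)\sqrt s$.

For the reverse bound, let $v^*$ maximize $\langle-e,v\rangle$ over $B_f$. We may take it supported on $J$, because deleting the other entries preserves $p(v)$ and does not increase $q(v)$. Fix $\eta>0$ and split $J^c$ into $k:=\lceil s/(c_0\eta)^2\rceil$ nearly equal blocks. Let $v'$ equal $R\sqrt s/k$ at the largest entry of $\mathbf b$ in each block, and zero elsewhere. Then $\|v'\|_2\le\eta$, so $(v^*+v')/(1+\eta)\in\mathcal C\cap B_f$. Moreover, $\mathbb E\langle\mathbf b,v^*+v'\rangle=(1+o(1))\lambda R\sqrt s$. Now let $\eta\to0$.

The last claim follows from $\gamma(p,q)\ge\gamma(p,0)$ and Lemma 2.2(1). ∎

### 3.2 Examples of Non-Injective Links

**Example 3.3.** (1) *Periodic links.* For $f(u)=\sin(\omega u)$ with $\omega>0$, the loss (1.1) can be taken as

$$\mathcal L_0(u,y)=\Big|u-\frac{\arcsin y}{\omega}\Big|-\sqrt{\frac2\pi}\,\frac{e^{\omega^2/2-\pi^2/(8\omega^2)}}{\omega}\,yu.$$

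The modulo map with period $\Delta$ is also resolvable, with $\phi(y)=y$ and $T(y)=\sin(2\pi y/\Delta)$.

(2) *Polynomials.* A polynomial is resolvable if and only if it is not even. Indeed, even links have $\rho=0$, and non-constant polynomials satisfy (R1). Suppose that a non-constant polynomial, without loss of generality with positive leading coefficient, has $\rho=0$. Then $\mathbb E[g\mathbf 1_{f(g)>r}]=0$ for all $r$. For large $r$, the set $\{f>r\}$ consists of one or two rays, and the expectation vanishes only if there are two symmetric ones. Hence $f(u)=f(-u)$ for all large $u$, so $f$ is even.

For all these resolvable links, one linear program over $\|x_0\|_1B_1^n$ recovers an $s$-sparse signal exactly from $O_f(s\log(2n/s))$ observations. ◊

When observations have finitely many preimages, $\gamma$ is explicit. Suppose that, given $y$, the variable $g$ takes the values $u_1<\dots<u_k$ with probabilities $\pi_1,\dots,\pi_k$. Put $\xi:=pg+qh$. Since $\mathcal M$ is a cone,

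$$\gamma(p,q)^2=\sup_{z\in\mathcal M}\mathbb E[\xi^2-(\xi-z)^2].$$

The subdifferentials at the points $u_j$ are ordered intervals, and it is best to leave no gaps between them. With $\ell_0=-\infty$ and $\ell_k=\infty$, we obtain

$$\gamma(p,q)^2=p^2+q^2-\mathbb E_y\inf_{\ell_1\le\dots\le\ell_{k-1}}\sum_{j=1}^k\pi_j\,\mathbb E_h\operatorname{dist}\big(pu_j+qh,[\ell_{j-1},\ell_j]\big)^2.\tag{3.1}$$

This value is approached by piecewise linear losses with kinks at the preimages and slopes $\ell_j$, clipped at a high level.

**Proposition 3.4 (A shifted fold).** *For $f(u)=|u-\tau|$ and $\tau\downarrow0$,*

$$\rho^2\sim2\tau^2,\qquad\kappa\sim(6\tau^2/\pi^2)^{1/3}.$$

*Proof.* The preimages $\tau\pm y$ have probabilities $\pi_\pm=(1+e^{\pm2\tau y})^{-1}$. Thus $\mathbb E[g\mid y]=\tau-y\tanh(\tau y)$, and $\rho^2\sim\tau^2\mathbb E(1-g^2)^2=2\tau^2$.

Let $\Psi(u):=\mathbb E(h-u)_+^2$. Substituting $\ell_1=x-r\mathbb E[g\mid y]$ in (3.1) gives

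$$\gamma(-r,1)^2=r^2\rho^2+\mathbb EH_r(y),$$
$$H_r(y):=\sup_{x\in\mathbb R}\big\{\pi_+\Psi(2\pi_-ry+x)+\pi_-\Psi(2\pi_+ry-x)-x^2\big\}.$$

For $r\ge0$ we have $H_r\le H_0\le1$. If also $\tau y\le1$, then $\pi_\pm\in[0.1,0.9]$. Since $\sqrt\Psi$ is decreasing and $1$-Lipschitz, the expression in braces is then at most

$$\Psi(ry/5)+1.8|x|\sqrt{\Psi(ry/5)}-0.1x^2\le10\,\Psi(ry/5).$$

Let $\tau\to0$ and $r\to\infty$ with $r\le1/\rho$. For fixed $u>0$, the last bound keeps the maximizing $x$ in $H_r(u/r)$ bounded. As $\pi_\pm\to1/2$ and $\Psi''\le2$, we get $H_r(u/r)\to\Psi(u)$. Also, $r\,\mathbb P[\tau y>1]\to0$. Dominated convergence yields

$$r\,\mathbb EH_r(y)\to\sqrt{2/\pi}\int_0^\infty\Psi(u)\,du=\frac2{3\pi}.$$

The function $r^2\rho^2+2/(3\pi r)$ has minimum $(3\rho^2/\pi^2)^{1/3}$, attained at $r=(3\pi\rho^2)^{-1/3}$. This proves the upper bound on $\kappa$.

A true minimizer $r$ satisfies $r\le1/\rho$, because $\kappa\le1$. It tends to infinity, because $\kappa\to0$ and $H_r(y)\ge\Psi(2r_+y)$. The same expansion therefore gives the lower bound. ∎

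For $K=\mathbb R^n$, the threshold is thus about $(\pi^2/6)^{1/3}\tau^{-2/3}n$. The Lasso error bound only becomes informative at $m\gtrsim\tau^{-2}n$, since $\sigma^2/\mu^2\ge\rho^{-2}-1$ after any transformation of the observations. For flat sparse signals, Corollary 3.2 gives a threshold of about $\tau^{-2}s\log(n/s)$. Hence the cost of a link depends on the signal set, by an unbounded factor.

## 4. Conclusion and Outlook

Conditions (R1) and (R2) determine when a convex loss permits exact recovery from linearly many observations, and $w(\mathcal C\cap B_f)^2$ determines how many are needed. Several matters remain open.

- *Unknown links.* Our losses use the law of $(g,y)$, and hence the norm of $x_0$. The loss (1.1) requires only one inverse branch, a test function, and a scalar, so an adaptive version seems plausible.
- *Finer statements.* The results concern a fixed signal and Gaussian measurements. The constants in the converse come from compactness, and we have not determined the width of the transition.
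- *Other algorithms.* The lower bounds apply when $A$ enters only through $Ax$. They do not restrict lifted programs or multi-stage methods.

## 5. Proofs of the Main Results

Besides Gaussian concentration and the inequalities of Hoeffding and Bernstein [8], we use two classical results.

**Gordon's inequality** [17]. Let $X,Y$ be centered Gaussian processes with continuous paths on a product $I\times J$ of compact metric spaces. Suppose that $\mathbb E[X_{ij}X_{i'j'}]\ge\mathbb E[Y_{ij}Y_{i'j'}]$, with equality whenever $i=i'$. Then, for every continuous function $\ell$,

$$\mathbb P\big[\min_i\max_j(X_{ij}-\ell_{ij})\ge0\big]\ge\mathbb P\big[\min_i\max_j(Y_{ij}-\ell_{ij})\ge0\big].$$

The compact case follows from the finite one by passing to nets.

**Talagrand's inequality** [24]. If $\mathbf u$ has independent entries in $[-R,R]$ and $\Phi$ is convex and $1$-Lipschitz, then $\mathbb P[|\Phi(\mathbf u)-\mathbb E\Phi(\mathbf u)|>r]\le Ce^{-cr^2/R^2}$, with numerical constants.

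We may write $Av=p(v)\mathbf g+G\Pi v$, where $G$ is a standard Gaussian matrix independent of $(\mathbf g,\mathbf y)$. Below, $g_0$ is a further independent standard Gaussian. By enlarging $C$ in the failure probability, we may always assume that $m$ exceeds a given constant.

### 5.1 Proof of Lemma 2.2

(1) Let $z\in\mathcal M$ with $\mathbb E[z^2]\le1$. Let $(g',h')$ be a conditionally independent copy of $(g,h)$ given $y$, and put $z':=z(g',y,h')$. Subgradients are monotone, so $(z-z')(g-g')\ge0$. Hence

$$\mathbb E[zg]=\mathbb E\big[z\,\mathbb E[g\mid y]\big]+\tfrac12\mathbb E\big[|z-z'|\,|g-g'|\big]\ge-\rho.$$

Linear losses show that every bounded function of $y$ lies in $\mathcal M$. Truncations of $-\mathbb E[g\mid y]$ therefore give $\gamma(-1,0)=\rho$.

(2) Let $p^2+q^2=1$, $\xi:=pg+qh$, and $E:=\{g=\phi(y)\}$. Then

$$\max_{\zeta\in\partial\mathcal L_0(g,y)}\zeta\xi=\big(\operatorname{sign}(g-\phi(y))-\lambda_0T(y)\big)\xi+\mathbf 1_E|\xi|.$$

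The first term has mean zero by the choice of $\lambda_0$. Since $\mathbb P[|\xi|\le u]\le u$, the second has mean at least $\int_0^\infty(\mathbb P[E]-u)_+du=\mathbb P[E]^2/2$.

From now on, we rescale $\mathcal L_0$ to be $1$-Lipschitz. For some $c_0>0$ and all $p,q$, we then have

$$\mathbb E\max_{\zeta\in\partial\mathcal L_0(g,y)}\zeta\,(pg+qh)\ge c_0\sqrt{p^2+q^2}.\tag{5.1}$$

The maximizing subgradient belongs to $\mathcal M$ and is bounded by one, which proves the claim.

(3) Suppose that (R1) fails, and let $\mathcal L$ be a Lipschitz loss with right derivative $\mathcal L'_+$. Every kink of $\mathcal L(\cdot,y)$ equals $\phi_r(y):=\inf\{u:\mathcal L'_+(u,y)\ge r\}$ for some rational $r$. These functions are Borel, so $g$ is almost surely not a kink. Thus no $z\in\mathcal M$ depends on $h$, and $\gamma(0,1)=0$.

Suppose instead that $\rho=0$. Keep the notation of (1), and put $z'':=z(g,y,h'')$ with a fresh Gaussian $h''$. Since $\mathbb E[g'\mid y]=0$, Jensen's inequality and the triangle inequality give

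$$\mathbb E\big[|z-z''|\,|g|\big]\le\mathbb E\big[|z-z''|\,|g-g'|\big]\le2\,\mathbb E\big[|z-z'|\,|g-g'|\big]=4\,\mathbb E[zg].$$

If $\mathbb E[z_jg]\to0$ along a sequence of such variables, then $z_j-z_j''\to0$ in probability. The differences are bounded in $L^2$, so $\mathbb E[z_jh]=\mathbb E[(z_j-z_j'')h]\to0$. Therefore the compact set $\overline Z$ lies in $\{\alpha\ge0\}$ and meets $\{\alpha=0\}$ only at the origin. It follows that $\gamma(-r,1)\to0$ as $r\to\infty$. ∎

### 5.2 Proofs of Theorem 2.3 and Theorem 1.1(1)

For $(\alpha,\beta)\in\mathbb R^2$, define

$$W_{\alpha,\beta}:=\max_{v\in\overline{\mathcal C}\cap B_2^n}\big\{m^{-1/2}\langle\mathbf b,\Pi v\rangle-\alpha p(v)-\beta q(v)\big\}.$$

This quantity is $m^{-1/2}$-Lipschitz in $\mathbf b$ and $1$-Lipschitz in $(\alpha,\beta)$.

**Proposition 5.1.** *Let $0<\theta\le1/2$. Let $z\in\mathcal M$ belong to a Lipschitz loss $\mathcal L$, with $\|z\|_{L^2}\le1-2\theta$, and put $(\alpha,\beta):=(\mathbb E[zg],\mathbb E[zh])$. If $\mathbb EW_{\alpha,\beta}\le\theta c_0/2$, then with high probability $\mathcal L+\theta\mathcal L_0$ satisfies (2.1) with constant $\delta:=\theta c_0/8$.*

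*Proof.* Let $Q:=\prod_i\partial(\mathcal L+\theta\mathcal L_0)(g_i,y_i)$ and $\Sigma:=\overline{\mathcal C}\cap S^{n-1}$. We may assume $\Sigma\ne\emptyset$. By the subgradient inequality, it suffices to show that

$$\min_{v\in\Sigma}\max_{\zeta\in Q}\langle\zeta,Av\rangle\ge\delta m.$$

Condition on $(\mathbf g,\mathbf y)$ and consider

$$X_{v,\zeta}:=\langle\zeta,G\Pi v\rangle+q(v)\|\zeta\|_2\,g_0,\qquad Y_{v,\zeta}:=q(v)\langle\zeta,\mathbf h\rangle-\|\zeta\|_2\langle\mathbf b,\Pi v\rangle.$$

The covariance of $X$ minus that of $Y$ is

$$\big(q(v)q(v')-\langle\Pi v,\Pi v'\rangle\big)\big(\|\zeta\|_2\|\zeta'\|_2-\langle\zeta,\zeta'\rangle\big)\ge0,$$

and it vanishes for $v=v'$. Since the loss is Lipschitz, the term involving $g_0$ is uniformly at most $\delta m$ with high probability. By Gordon's inequality, it remains to prove that, with high probability,

$$\min_{v\in\Sigma}\max_{\zeta\in Q}\big\{\langle\zeta,p(v)\mathbf g+q(v)\mathbf h\rangle-\|\zeta\|_2\langle\mathbf b,\Pi v\rangle\big\}\ge2\delta m.\tag{5.2}$$

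Given $v\in\Sigma$, abbreviate $p=p(v)$ and $q=q(v)$. Choose $\zeta_i:=z(g_i,y_i,h_i)+\theta\zeta_i^0$, where $\zeta_i^0\in\partial\mathcal L_0(g_i,y_i)$ maximizes $\zeta_i^0(pg_i+qh_i)$. With high probability, simultaneously for all $v\in\Sigma$,

$$\|\zeta\|_2\le\sqrt m,\qquad\tfrac1m\langle\zeta,p\mathbf g+q\mathbf h\rangle\ge\alpha p+\beta q+7\delta,\qquad W_{\alpha,\beta}\le5\delta.$$

The first bound follows from Hoeffding's inequality for $z^2$ and from $|\zeta_i^0|\le1$. In the second, the summands are sub-Gaussian, with mean at least $\alpha p+\beta q+8\delta$ by (5.1). They are Lipschitz in $(p,q)$ with constants $O(|g_i|+|h_i|)$, so a fixed finite net of the circle gives uniformity. The third bound is Gaussian concentration.

Taking expectations in the definition of $W_{\alpha,\beta}$ for fixed $v$ also gives $\alpha p+\beta q\ge-4\delta$. Consequently,

$$\tfrac1m\|\zeta\|_2\langle\mathbf b,\Pi v\rangle\le\max\{0,m^{-1/2}\langle\mathbf b,\Pi v\rangle\}\le\alpha p+\beta q+5\delta.$$

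This proves (5.2). ∎

*Proof of Theorem 1.1(1).* Apply the proposition with $\mathcal L=0$, $z=0$, and $\theta=1/2$. Its hypothesis holds for $m\ge16d/c_0^2$, since $\mathbb EW_{0,0}\le\sqrt{d/m}$. ∎

*Proof of Theorem 2.3.* Define $\theta$ by $1-3\theta=(1+\varepsilon)^{-1/2}$, and set

$$\eta:=\theta c_0/4,\qquad Z_+:=(1-2\theta)\{(\alpha,\beta)\in\overline Z:\beta\ge0\}.$$

Choose $z_1,\dots,z_N\in\mathcal M$ with $\|z_j\|_{L^2}\le1-2\theta$ whose points $(\alpha_j,\beta_j)$ form an $\eta$-net of $Z_+$. Let $\mathcal L_j$ be a loss belonging to $z_j$, plus $\theta\mathcal L_0$. These choices depend only on $f$ and $\varepsilon$.

The non-negative variable $\sup_{v\in\mathcal C\cap B_f}\langle\mathbf b,\Pi v\rangle$ has mean at most $\sqrt{d_f}\le(1-3\theta)\sqrt m$. By Markov's inequality, it is at most $(1-2\theta)\sqrt m$ with probability at least $\theta$. On this event, homogeneity gives

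$$m^{-1/2}\langle\mathbf b,\Pi v\rangle\le(1-2\theta)\gamma(v)=\max_{(\alpha,\beta)\in Z_+}\big(\alpha p(v)+\beta q(v)\big)\quad\text{for all }v\in\overline{\mathcal C}.$$

The expression defining $W_{\alpha,\beta}$ is affine in $(\alpha,\beta)$ and, for $\beta\ge0$, concave in $v$. The minimax theorem yields a point of $Z_+$ with $W_{\alpha,\beta}\le0$, and hence an index $j$ with $W_{\alpha_j,\beta_j}\le\eta$.

Some non-random $j$ therefore satisfies $\mathbb P[W_{\alpha_j,\beta_j}\le\eta]\ge\theta/N$. Gaussian concentration implies

$$\mathbb EW_{\alpha_j,\beta_j}\le\eta+\sqrt{2\log(N/\theta)/m}\le\theta c_0/2$$

for large $m$. Proposition 5.1 completes the proof. ∎

### 5.3 Proofs of Theorems 2.5, 2.6, and 1.1(2)

All lower bounds follow from one proposition, which is proved in the next subsection.

**Proposition 5.2.** *For every link $f$ and every $\delta>0$, there is $t\in(0,1]$ with the following property. Let $p^2+q^2\le1$ and $q\ge0$. Let $V\subset\mathbb R^n$ be compact and convex, with $|p(v)-p|\le\delta$ and $q(v)\le q$ on $V$. Assume that*

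$$w(\Pi V)\ge(\gamma(p,q)+12\delta)\sqrt m.$$

*Then, for every fit functional $F$, with high probability there is $v\in V\setminus\{0\}$ such that*

$$F(A(x_0+tv),\mathbf y)\le F(\mathbf s,\mathbf y)\quad\text{whenever }\|\mathbf s-Ax_0\|_2\le t\delta\sqrt m.$$

*The constants depend only on $f$ and $\delta$.*

*Proof of Theorem 2.5.* Put $\delta:=c_0\varepsilon/48$. We have $\sqrt{d_f}>(1+\varepsilon/2)\sqrt m$. By monotone convergence, there is $\lambda>0$ such that

$$V_0:=\lambda(K-x_0)\cap c_0B_f\subset B_2^n$$

satisfies $w(V_0)\ge(c_0+24\delta)\sqrt m$. Cut $V_0$ into at most $\lceil2/\delta\rceil$ closed slabs, on each of which $p(v)$ varies by at most $\delta$. By Gaussian concentration, one slab $V$ satisfies

$$w(\Pi V)\ge w(V_0)-\sqrt{2\log\lceil2/\delta\rceil}-1\ge(c_0+12\delta)\sqrt m$$

for large $m$. Let $(p,q)$ be the coordinates of a point of $V$ that maximizes $q(v)$. Then $\gamma(p,q)\le c_0$, so Proposition 5.2 provides a vector $v$.

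The point $x:=x_0+\min\{t,1/\lambda\}v$ belongs to $K\setminus\{x_0\}$ and lies between $x_0$ and $x_0+tv$. Since sublevel sets are convex, $F(Ax,\mathbf y)\le F(Ax_0,\mathbf y)$. ∎

*Proof of Theorem 2.6.* If $m<n$, then $A$ has a kernel, and a non-empty set of minimizers is unbounded. Assume $m\ge n$. Since $\Lambda\kappa<1$ and $\gamma$ is continuous, we can choose $\delta>0$ and $(p,q)$ on the unit circle such that

$$p\ne0,\qquad q>0,\qquad\gamma(p,q)+13\delta\le q/\sqrt\Lambda.$$

The set $V:=px_0+q\,\Pi B_2^n$ has $w(\Pi V)\ge q(\sqrt n-1)$, so Proposition 5.2 applies for large $m$. Moreover, $\|A\|\le3\sqrt m$ with high probability.

If some minimizer lies within $t\delta/3$ of $x_0$, then $x_0+tv$ is a minimizer too, and its distance from $x_0$ is at least $t|p|$. Take $r:=t\min\{\delta/3,|p|\}$. ∎

Theorem 1.1(2) follows from Theorem 2.6 and Lemma 2.2(3).

### 5.4 Proof of Proposition 5.2

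We first replace the sublevel set of $F$ through $\mathbf g$ by a convex set that depends only on $\mathbf y$. We then bound the distance from a perturbation of $\mathbf g$ to this set, and finish with Gordon's inequality. Infima of Borel functions are universally measurable, so we work with completed probability spaces. The hypothesis on $w(\Pi V)$ forces $q>0$.

**Lemma 5.3.** *Let $\eta>0$, and let $\mathbf u=p'\mathbf g+q'\mathbf h$ with $p'^2+q'^2\le4$. If $\Phi$ is measurable and $\Phi(\cdot,\mathbf y)$ is convex and $1$-Lipschitz, then with high probability*

$$\big|\Phi(\mathbf u,\mathbf y)-\mathbb E[\Phi(\mathbf u,\mathbf y)\mid\mathbf y]\big|\le\eta\sqrt m.$$

*The constants depend only on $\eta$.*

*Proof.* Clip the entries of $\mathbf u$ to $[-R,R]$, call the result $\mathbf u'$, and put $D:=\|\mathbf u-\mathbf u'\|_2$. For large $R=R(\eta)$,

$$\mathbb Ee^{D^2/16}\le\big(\mathbb Ee^{(2|g|-R)_+^2/16}\big)^m\le e^{\eta^2m/288}.$$

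By Jensen's inequality, the same bound holds with $\mathbb E[D\mid\mathbf y]$ in place of $D$. Both variables are therefore at most $\eta\sqrt m/3$ with high probability. Given $\mathbf y$, the entries of $\mathbf u'$ are independent. Apply Talagrand's inequality conditionally, with deviation $\eta\sqrt m/3$. ∎

For $t>0$ and $\xi=pg+qh$, define

$$k_t(y):=\sup_\psi\mathbb E\big[2\psi(g+t\xi)\xi-\psi(g+t\xi)^2\mid y\big],$$

where $\psi$ ranges over bounded non-decreasing functions. Since $q>0$, the conditional law of $g+t\xi$ has a density. It thus suffices to use the countably many step functions with rational jump points and values. In particular, $k_t$ is measurable. Also, $0\le k_t(y)\le\mathbb E[\xi^2\mid y]$.

**Lemma 5.4.** *For each $\delta>0$, there is $t\in(0,1]$ such that $\mathbb Ek_t(y)\le(\gamma(p,q)+\delta)^2$ whenever $p^2+q^2\le1$ and $q>0$.*

*Proof.* Otherwise the bound fails along sequences $t_j\to0$ and $(p_j,q_j)\to(p,q)$. Put $\xi_j:=p_jg+q_jh$. For each $y$, choose the best of a sufficiently large finite collection of step functions. This gives Borel functions $\psi_j(u,y)$, non-decreasing in $u$, for which $z_j:=\psi_j(g+t_j\xi_j,y)$ satisfies

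$$\mathbb E[2z_j\xi_j-z_j^2]>(\gamma(p_j,q_j)+\delta)^2.$$

The left side is at most $\mathbb E[z_j\xi_j]^2/\mathbb E[z_j^2]$. After rescaling $\psi_j$, we may thus assume that $\mathbb E[z_j^2]=1$ and $\mathbb E[z_j\xi_j]>\gamma(p_j,q_j)+\delta$.

By Hölder's and Markov's inequalities, clipping $\psi_j$ to $[-L,L]$ changes $\mathbb E[z_j\xi_j]$ by at most $3^{1/4}L^{-1/2}$. Fix $L$ so that this is at most $\delta/2$, and use the clipped functions from now on.

Along a diagonal subsequence, we have weak $L^2$-limits $z_j\rightharpoonup z$ and $\psi_j(r,y)\rightharpoonup\psi(r,y)$ for every rational $r$. After modification on a null set, $\psi(\cdot,y)$ is non-decreasing on $\mathbb Q$ and bounded by $L$. Monotonicity gives

$$(z_j-\psi_j(r,y))\mathbf 1_{g<r}\le2L\,\mathbf 1_{g<r<g+t_j\xi_j},$$

and the right side tends to zero in $L^2$. Hence $z\le\psi(r,y)$ almost surely on $\{g<r\}$. Similarly, $z\ge\psi(r,y)$ almost surely on $\{g>r\}$.

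These inequalities say that $z\in\partial\mathcal L(g,y)$ for the Lipschitz loss

$$\mathcal L(u,y):=\int_0^u\sup_{r\in\mathbb Q,\,r<u'}\psi(r,y)\,du'.$$

So $z\in\mathcal M$, $\mathbb E[z^2]\le1$, and $\mathbb E[z(pg+qh)]\ge\gamma(p,q)+\delta/2$. This contradicts the definition of $\gamma$. ∎

Fix this value of $t$, and write $\boldsymbol\xi:=p\mathbf g+q\mathbf h$ and $\gamma:=\gamma(p,q)$. The next lemma explains why non-separable losses gain nothing.

**Lemma 5.5.** *Let $S=S(\mathbf y)\subset\mathbb R^m$ be a non-empty closed convex set depending measurably on $\mathbf y$. With high probability,*

$$\operatorname{dist}(\mathbf g+t\boldsymbol\xi,S)\le\operatorname{dist}(\mathbf g,S)+t(\gamma+4\delta)\sqrt m.$$

*Proof.* For $\mathbf u\notin S$, let $\nu(\mathbf u)$ be the unit vector pointing from the nearest point of $S$ to $\mathbf u$. On $S$, put $\nu(\mathbf u)=0$. This is a subgradient of the convex function $\operatorname{dist}(\cdot,S)$. With $\nu:=\nu(\mathbf g+t\boldsymbol\xi)$, we obtain

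$$\operatorname{dist}(\mathbf g+t\boldsymbol\xi,S)\le\operatorname{dist}(\mathbf g,S)+t\langle\nu,\boldsymbol\xi\rangle.\tag{5.3}$$

Condition on $\mathbf y$ and on $(g_l,h_l)$ for all $l\ne i$. By monotonicity of subgradients, $\nu_i$ is then a bounded non-decreasing function of $g_i+t\xi_i$. The pair $(g_i,h_i)$ still has its conditional law given $y_i$. Therefore, for every $\lambda>0$,

$$\mathbb E[2\lambda\nu_i\xi_i-\lambda^2\nu_i^2\mid\mathbf y]\le k_t(y_i).$$

Sum over $i$, use $\|\nu\|_2\le1$, and optimize over $\lambda$. This gives

$$\mathbb E[\langle\nu,\boldsymbol\xi\rangle\mid\mathbf y]\le\Big(\sum_{i=1}^mk_t(y_i)\Big)^{1/2}.$$

We have $\mathbb Ee^{k_t(y)/4}\le\mathbb Ee^{\xi^2/4}\le\sqrt2$. By Bernstein's inequality and Lemma 5.4, the right side is at most $(\gamma+2\delta)\sqrt m$ with high probability. Take conditional expectations in (5.3), and apply Lemma 5.3 with $\eta=t\delta$ to both distances. ∎

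*Proof of Proposition 5.2.*

(1) *Choosing a sublevel set.* Put $\eta:=t\delta$ and

$$M:=\min\{F(\mathbf s,\mathbf y):\|\mathbf s-\mathbf g\|_2\le\eta\sqrt m\}.$$

The minimum is attained by lower semicontinuity. Let $Ce^{-cm}$ be the failure probability in Lemma 5.3. Let $\tau(\mathbf y)\in\mathbb R\cup\{+\infty\}$ be a conditional quantile of $M$ with

$$\mathbb P[M<\tau(\mathbf y)\mid\mathbf y]\le e^{-cm/2}\le\mathbb P[M\le\tau(\mathbf y)\mid\mathbf y].$$

The set $S:=\{\mathbf s:F(\mathbf s,\mathbf y)\le\tau(\mathbf y)\}$ is non-empty, closed, and convex. With high probability, $\tau(\mathbf y)\le M$. It therefore suffices to find $v\in V\setminus\{0\}$ with $\mathbf g+tAv\in S$.

(2) *Bounding the distance.* The event $\mathcal E:=\{\mathbb E[\operatorname{dist}(\mathbf g,S)\mid\mathbf y]>2\eta\sqrt m\}$ depends only on $\mathbf y$. If $M\le\tau(\mathbf y)$, then $\operatorname{dist}(\mathbf g,S)\le\eta\sqrt m$. Lemma 5.3 gives

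$$e^{-cm/2}\,\mathbb P[\mathcal E]\le\mathbb P[\mathcal E,\ M\le\tau(\mathbf y)]\le Ce^{-cm}.$$

A second application shows that $\operatorname{dist}(\mathbf g,S)\le3\eta\sqrt m$ with high probability. By Lemma 5.5, with high probability,

$$\operatorname{dist}(\mathbf g+t\boldsymbol\xi,S)\le t(\gamma+7\delta)\sqrt m.\tag{5.4}$$

(3) *Excluding the zero vector.* Append an independent Gaussian row to $G$ and an independent Gaussian entry to $\mathbf h$, obtaining $\tilde G$ and $\tilde{\mathbf h}$. Set

$$\tilde{\mathbf g}:=(\mathbf g,0),\qquad\tilde Av:=p(v)\tilde{\mathbf g}+\tilde G\Pi v,\qquad\mathcal T:=t^{-1}(S-\mathbf g)\times\{1\}.$$

If $\tilde Av\in\mathcal T$, then $v\ne0$ and $\mathbf g+tAv\in S$. The extra coordinate adds at most $1+|\tilde h_{m+1}|$ to the distance. Hence (5.4) gives $\operatorname{dist}(p\tilde{\mathbf g}+q\tilde{\mathbf h},\mathcal T)\le(\gamma+8\delta)\sqrt m$ with high probability. By the hypothesis on $w(\Pi V)$ and Gaussian concentration, with high probability,

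$$\max_{u\in\Pi V}\langle\mathbf b,u\rangle\ge\operatorname{dist}(p\tilde{\mathbf g}+q\tilde{\mathbf h},\mathcal T)+3\delta\sqrt m.\tag{5.5}$$

(4) *Gaussian comparison.* Condition on $(\mathbf g,\mathbf y)$ with $\|\mathbf g\|_2\le2\sqrt m$, an event of high probability. For large $R$, the compact convex set $\mathcal T_R:=\mathcal T\cap RB_2^{m+1}$ is non-empty. For unit vectors $\zeta\in\mathbb R^{m+1}$ and $u\in\Pi V$, define

$$X_{\zeta,u}:=\langle\zeta,\tilde Gu\rangle+qg_0,\qquad Y_{\zeta,u}:=q\langle\zeta,\tilde{\mathbf h}\rangle+\langle\mathbf b,u\rangle,\qquad\ell_\zeta:=\min_{\mathbf s\in\mathcal T_R}\langle\zeta,\mathbf s-p\tilde{\mathbf g}\rangle.$$

The covariance of $X$ minus that of $Y$ is $(q^2-\langle u,u'\rangle)(1-\langle\zeta,\zeta'\rangle)\ge0$, and it vanishes for $\zeta=\zeta'$. Moreover, $q\langle\zeta,\tilde{\mathbf h}\rangle-\ell_\zeta\ge-\operatorname{dist}(p\tilde{\mathbf g}+q\tilde{\mathbf h},\mathcal T_R)$. Gordon's inequality yields

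$$\mathbb P\Big[\min_\zeta\max_u(X_{\zeta,u}-\ell_\zeta)\ge3\delta\sqrt m\Big]\ge\mathbb P\big[\text{(5.5) holds with }\mathcal T_R\text{ in place of }\mathcal T\big].$$

Suppose that the event on the left occurs and that $qg_0\le\delta\sqrt m$. Since $|p(v)-p|\,\|\mathbf g\|_2\le2\delta\sqrt m$ on $V$, we get

$$\max_{v\in V}\langle\zeta,\tilde Av\rangle\ge\min_{\mathbf s\in\mathcal T_R}\langle\zeta,\mathbf s\rangle\quad\text{for every unit vector }\zeta.$$

The compact convex sets $\tilde AV$ and $\mathcal T_R$ cannot be strictly separated, so they intersect.

The distance from any fixed point to $\mathcal T_R$ equals its distance to $\mathcal T$ for large $R$. Letting $R\to\infty$, the conditional probability that $\tilde AV$ meets $\mathcal T$ is thus at least that of (5.5), minus $e^{-\delta^2m/2}$. Averaging over $(\mathbf g,\mathbf y)$ completes the proof. ∎
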